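# The Complexity of Optimal Unbiased Value Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the computational complexity of the *minimum variance unbiased* (MVU) value estimator for finite Markov reward processes, which is defined as an average over exponentially many paths. We prove that computing it is #P-hard for every rational discount factor in $(0,1)$, even from a single episode, while without discounting it coincides with least-squares temporal difference learning (LSTD) at every start state. We also introduce *unbiased LSTD* (ULSTD), a linear-time correction that removes the bias of discounted LSTD exactly. Its variance on $n$ episodes exceeds the minimum by $O(1/n^2)$, and averaging it over reshuffled data brings the excess below any $\varepsilon$ in time linear in $1/\varepsilon$. Finally, we show that, under the randomised exponential time hypothesis, every unbiased estimator with this guarantee needs time polynomial in $1/\varepsilon$.

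## Introduction

*Value estimation*, i.e., predicting the return of a fixed policy from sampled episodes, is a component of most reinforcement learning algorithms. The two standard batch methods are *Monte Carlo* (MC), which averages the observed returns, and *least-squares temporal difference learning* (LSTD) (Bradtke and Barto 1996; Boyan 2002), which in the tabular case solves the Bellman equation of the empirical model.

Each has a defect. MC is unbiased but ignores the Markov property, so its variance can be far larger than necessary (Cheikhi and Russo 2023). LSTD pools information across episodes but is typically biased once states can be revisited (Mannor et al. 2007).

Grünewälder and Obermayer (2011) showed that there is a unique *minimum variance unbiased* (MVU) estimator, which averages MC over all data sets with the observed transition counts. They identified it with LSTD for acyclic processes, and with both MC and LSTD for undiscounted processes that satisfy a full information condition. For the remaining cases, which include discounted processes with cycles, their method is to enumerate the data sets. They left open whether the estimator can be computed efficiently. The answer matters statistically, since we show below that on $n$ episodes its mean squared error can be smaller than those of both MC and LSTD by a factor of almost $n$.

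This paper settles the question with two results on exact computation. First, for every rational discount factor $\gamma\in(0,1)$ the problem is #P-hard, both when the data consist of one episode and when every transition has been observed many times. Second, for $\gamma=1$ the MVU estimator equals LSTD at every start state, with no further condition.

We then show how close an efficient estimator can get. We derive a closed-form correction that makes LSTD exactly unbiased and has variance within $O(1/n^2)$ of the minimum. A randomised version comes within any $\varepsilon$ of the minimum at a cost linear in $1/\varepsilon$. Under a standard complexity assumption, this cost is optimal up to the value of the exponent.

## Background

A *Markov reward process* (MRP) has a finite set of states $S$, a terminal state $\bot\notin S$ and a finite set of transitions $\mathcal E$. A transition $e$ has a tail $e^-\in S$, a head $e^+\in S\cup\{\bot\}$ and a reward $r(e)\in[0,1]$. Several transitions may join the same two states, so rewards can be random. We assume that $\bot$ is reachable from every state.

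The unknown parameter $P$ gives each transition a positive probability, and these probabilities sum to one at each tail. An *episode* $e_0,e_1,\dots$ follows $P$ until it reaches $\bot$. Its return is $\sum_t\gamma^t r(e_t)$, where $\gamma\in(0,1]$, and $V(s)$ is the expected return from $s$. Functions on states are zero at $\bot$. For $\gamma<1$, we write $H=1/(1-\gamma)$.

The data are independent episodes from given start states $a_1,\dots,a_{\bar n}$, with $T$ transitions in total. The first $n\ge1$ episodes start at the state $s_0$ whose value we want. An estimator, which may use internal randomness, is *unbiased* if it has mean $V(s_0)$ and finite variance for every $P$.

The *count graph* $G$ is the directed multigraph on the visited states and $\bot$ with one edge for each occurrence of a transition. For visited $u,v\in S$, let $d(u)$ be the number of edges leaving $u$, let $b(u)$ be their total reward, and let $N(u,v)$ be the number of edges from $u$ to $v$. The Laplacian of $G$ is $L=\operatorname{diag}(d)-N$. The LSTD estimate is the value function of the empirical MRP:
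$$\hat V=(\operatorname{diag}(d)-\gamma N)^{-1}b. \tag{1}$$
Equivalently, the TD errors $\delta(e)=r(e)+\gamma\hat V(e^+)-\hat V(e^-)$ satisfy
$$\textstyle\sum_{e\in G:\,e^-=u}\delta(e)=0\quad\text{for every visited }u. \tag{2}$$

We regard the edges of $G$ as distinguishable. An *arrangement* of $G$ is a list of episodes from $a_1,\dots,a_{\bar n}$ that together use every edge exactly once. The probability of a data set depends only on its count graph. Hence, if repeated transitions are labelled in a uniformly random order, the data given $G$ are a uniformly random arrangement, whatever $P$ is. Define
$$V^\star(G)=\mathbb E\,[\text{return of the first episode}\mid G]. \tag{3}$$

**Lemma 1** (Optimality; Grünewälder and Obermayer 2011). *Every unbiased estimator $U$ satisfies $\mathbb E[U\mid G]=V^\star$. Consequently,*
$$\mathbb V[U]=\mathbb V[V^\star]+\mathbb E[(U-V^\star)^2].$$

Thus $V^\star$ is the MVU estimator. We call the last term the *excess variance* of $U$. A short proof for our setting is in the supplement.

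Arrangements are described by the BEST theorem (van Aardenne-Ehrenfest and de Bruijn 1951), applied after adding an edge from $\bot$ to each start state. Combined with the matrix-tree theorem, it takes the following form (see also Whittle 1955; Zaman 1984). An episode that starts at $\bot$ is allowed, and is empty.

**Lemma 2** (Last Exits). *Consider a directed multigraph with no edges leaving $\bot$. Suppose that every other vertex $u$ has out-degree $d(u)\geq1$, and that its out-degree minus its in-degree is the number of episodes starting at $u$. Read the episodes of an arrangement in any fixed order, and record at each state the order in which its outgoing edges are used. This is a bijection between arrangements and those families of orders whose last edges form a spanning tree directed towards $\bot$. The number of arrangements is*
$$\textstyle\det L\,\prod_u (d(u)-1)!\,. \tag{4}$$

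## Unbiased LSTD

This section describes our estimator. Throughout it, $\gamma<1$.

### Main Algorithm

Let $e_{i,0},e_{i,1},\dots$ be the transitions of an episode $i\le n$. By telescoping,
$$\textstyle\sum_t\gamma^t r(e_{i,t})=\hat V(s_0)+\sum_t\gamma^t\delta(e_{i,t}). \tag{5}$$
Adding the last sum to LSTD removes its bias but restores all the noise of MC. However, once $G$ is given, the order of the transitions has a known distribution, so we can average each TD error over the transitions that could have occurred in its place.

To do this, read the episodes in the cyclic order $i,i+1,\dots,\bar n,1,\dots,i-1$. Let $u$ be the tail of $e_{i,t}$. List the edges leaving $u$ that occur at or after $e_{i,t}$ in this reading, and delete the last one unless it is the only one. Call the resulting set $C_{i,t}$. The *unbiased LSTD* (ULSTD) estimate is
$$\tilde V=\hat V(s_0)+\frac1n\sum_{i=1}^n\sum_t\gamma^t\bar\delta_{i,t},\qquad \bar\delta_{i,t}=\frac1{|C_{i,t}|}\sum_{e\in C_{i,t}}\delta(e). \tag{6}$$
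By (2), the sum over $C_{i,t}$ is minus the sum over the omitted edges. Algorithm 1 uses this to evaluate (6) with $O(T)$ arithmetic operations beyond those of LSTD.

**Algorithm 1** Unbiased LSTD

```
 1: compute the LSTD values V̂ and the TD errors δ
 2: last[u] ← δ(final transition out of u in the data), for all visited u
 3: c ← 0
 4: for i = 1, ..., n do
 5:     j[u] ← 0, used[u] ← 0, for all states u of episode i
 6:     for each transition e of episode i, with time t and tail u, do
 7:         if j[u] = d(u) − 1 then c ← c + γ^t δ(e)
 8:         else c ← c − γ^t (used[u] + last[u]) / (d(u) − j[u] − 1)
 9:         j[u] ← j[u] + 1, used[u] ← used[u] + δ(e)
10:     for all states u of episode i do
11:         last[u] ← δ(final transition out of u in episode i)
12: return V̂(s0) + c / n
```

### Relationship to Other Methods

Identity (5) also underlies doubly robust estimators (Jiang and Li 2016), whose unbiasedness relies on a value function fitted to independent data. In ULSTD, the same data are used for the fit and for the correction. Mannor et al. (2007) approximate the bias of the empirical model's value function to second order, whereas (6) removes it exactly.

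Replacing a sampled term by its mean under a known distribution is the device used in expected sarsa (van Seijen et al. 2009) and, term by term along a trajectory, in expected policy gradients (Ciosek and Whiteson 2018). In those methods, the known distribution is the policy. In (6), it is the conditional distribution of the data given the counts and the last exits.

### Reshuffled Data

ULSTD still depends on the order of the data. To reduce this dependence, we average it over $K$ independent uniform arrangements of $G$ and call the result $\tilde V_K$. Sampling arrangements through Lemma 2 is a known technique, used to shuffle biological sequences (Kandel et al. 1996) and to test Markov models (Besag and Mondal 2013). We draw the tree with the algorithm of Wilson (1996).

**Algorithm 2** Reshuffled ULSTD

```
1: for k = 1, ..., K do
2:     draw a uniform spanning tree of G directed towards ⊥
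3:     at each state, order the other edges uniformly and put the tree edge last
4:     generate the episodes by always taking the first unused edge
5:     U[k] ← output of Algorithm 1 on these episodes     ▷ V̂ is reused
6: return the mean of U[1], ..., U[K]
```

## Analysis

We first prove the guarantees of ULSTD and solve the undiscounted case. We then turn to lower bounds.

### Exact Debiasing Theorem

The following result holds for every sample size and needs no assumption about how often states are visited.

**Theorem 1** (Exact Debiasing). *Let $\gamma<1$ and $\beta=H^2\min\{1,|S|/n\}$. Then $\mathbb E[\tilde V\mid G]=V^\star$, and $|\tilde V-\hat V(s_0)|\le\beta$ on every data set. In particular, ULSTD is unbiased and*
$$\mathbb V[\tilde V]\le\mathbb V[V^\star]+\beta^2.$$

*Proof.* Condition on $G$, which fixes $\hat V$ and $\delta$. Fix $i\le n$ and read the episodes in the cyclic order that begins with $i$. By Lemma 2, given the tree of last exits, the orders of the other edges are uniform and independent across states.

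Condition further on $e_{i,0},\dots,e_{i,t-1}$, and suppose that the episode has not ended. This fixes an initial segment of the order at each state and imposes no other constraint. It also determines $C_{i,t}$, which consists of the unused non-tree edges at the current state or, if there are none, of the tree edge. Hence $e_{i,t}$ is uniform on $C_{i,t}$, and the conditional mean of $\delta(e_{i,t})$ is $\bar\delta_{i,t}$.

Summing over the at most $T$ steps and using (5) gives
$$\textstyle\mathbb E\big[\hat V(s_0)+\sum_t\gamma^t\bar\delta_{i,t}\,\big|\,G\big]=\mathbb E\big[\sum_t\gamma^tr(e_{i,t})\,\big|\,G\big]=V^\star,$$
where the second equality holds because the first $n$ episodes are exchangeable given $G$. Averaging over $i$ proves the first claim.

For the second claim, note that $0\le\hat V\le H$, so $r(e)+\gamma\hat V(e^+)\in[0,H]$. The TD errors at a state $u$ therefore lie in an interval of length $H$, and by (2) their mean is zero. Suppose that $C_{i,t}$ omits a fraction $\phi$ of them, with mean $\mu$. Then $(1-\phi)\bar\delta_{i,t}+\phi\mu=0$, so
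$$|\bar\delta_{i,t}|=\phi\,|\bar\delta_{i,t}-\mu|\le\phi H.$$
The omitted edges are those used earlier in episode $i$ and at most one last exit, so $\phi\le(t+1)/d(u)$. Since $(t+1)\gamma^t\le\sum_{j\le t}\gamma^j\le H$, each visit to $u$ contributes at most $H^2/d(u)$ in absolute value to the double sum in (6). There are at most $d(u)$ such visits, which gives $|\tilde V-\hat V(s_0)|\le H^2|S|/n$. Using $\phi\le1$ instead gives the bound $H^2$.

Finally, $\hat V(s_0)$ is a function of $G$, so
$$\mathbb E[(\tilde V-V^\star)^2\mid G]\le\mathbb E[(\tilde V-\hat V(s_0))^2\mid G]\le\beta^2.$$
The variance bound follows from Lemma 1. ∎

Grünewälder and Obermayer (2011) showed that neither LSTD nor the MVU estimator always has the smaller risk. Theorem 1 bounds the difference between them.

**Corollary 1** (Distance to LSTD). *For $\gamma<1$, we have $|V^\star-\hat V(s_0)|\le\beta$ on every data set. Hence the bias of LSTD is at most $\beta$ in absolute value, and the root mean squared errors of the two estimators differ by at most $\beta$.*

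*Proof.* Average the bound $|\tilde V-\hat V(s_0)|\le\beta$ over the arrangements of $G$. Then apply the triangle inequality in $L^1$ and in $L^2$. ∎

Reshuffling makes the excess variance arbitrarily small.

**Corollary 2** (Approximation Scheme). *For $\gamma<1$, the estimator $\tilde V_K$ is unbiased, its excess variance is at most $\beta^2/K$, and*
$$\Pr\big(|\tilde V_K-V^\star|\ge\zeta\mid G\big)\le2\exp\big(-K\zeta^2/(2\beta^2)\big).$$
*It requires one LSTD solution and an expected $O(K|S|T)$ further operations.*

*Proof.* Given $G$, the $K$ terms are independent, have mean $V^\star$, and lie within $\beta$ of $\hat V(s_0)$. This gives the variance bound, and Hoeffding's inequality gives the tail bound. Drawing a tree takes at most $2|S|T$ random walk steps in expectation (Lemma A in the supplement), and the rest of an iteration takes $O(T)$ operations. ∎

### Undiscounted Returns

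Without discounting, no correction is needed. This is immediate when all episodes start at $s_0$, because MC is then a function of $G$. The next theorem shows that it remains true for arbitrary start states.

**Theorem 2** (Undiscounted Optimality of LSTD). *If $\gamma=1$, then $V^\star=\hat V(s_0)$ on every data set.*

*Proof.* Fix an edge $e$ from $u$ to $v$. We claim that, in a uniform arrangement,
$$\Pr(e\text{ lies in the first episode})=L^{-1}(s_0,u). \tag{7}$$
Let $G'$ be $G$ with $e$ redirected to $\bot$ and with an extra episode starting at $v$. Let $G''$ be $G$ with $e$ redirected to $s_0$ and with start states $v,a_2,\dots,a_{\bar n}$. Both graphs satisfy the conditions of Lemma 2 and have the same out-degrees as $G$.

In an arrangement of $G'$, the redirected edge ends one of the episodes. There are two cases.

* It ends the first episode. Appending the extra episode to the first then gives an arrangement of $G$ whose first episode contains $e$.
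* It ends another episode. Appending the first episode to that one then gives an arrangement of $G''$.

Both maps are bijections, inverted by cutting after $e$. By (4), the probability in (7) is therefore $(\det L'-\det L'')/\det L$.

The matrix $L''$ is obtained from $L'$ by subtracting one from entry $(u,s_0)$, so the numerator is the $(u,s_0)$ cofactor of $L'$. This equals the same cofactor of $L$, since $L$ and $L'$ differ only in row $u$. Cramer's rule now gives (7). Multiplying by $r(e)$ and summing over edges yields $V^\star=(L^{-1}b)(s_0)$, which is (1). ∎

### Hardness with Discounting

Discounting favours arrangements that reach a reward early. However, an arrangement can begin with a given path only if the edges left over remain connected. We use this constraint to encode covering problems. Connectivity after the removal of a path is also the source of hardness for non-separating paths in undirected graphs (Mao 2021).

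Take subsets $A_i^0,A_i^1$ of $\{1,\dots,q\}$ for $i=1,\dots,m$, such that every element occurs in some subset. Take also integers $\ell_i^x\ge|A_i^x|+2$ and $\Lambda\ge2$. We build a graph $G$ from the following parts, using new states for the interior of every path.

1. There are junctions $v_0=s_0,v_1,\dots,v_m$.
2. For each $i$ and $x\in\{0,1\}$, *branch* $(i,x)$ is a path of $\ell_i^x$ edges from $v_{i-1}$ to $v_i$. For each $j\in A_i^x$, a separate interior state of this branch is designated a *port* of $j$.
3. For each $j$, a directed *ring* passes once through every port of $j$. Each port is joined to the next by a path of $\Lambda$ edges, which is a closed path if $j$ has only one port.
4. A path of $\Lambda$ edges leads from $v_m$ back to $v_0$. Its first edge has reward one, and all other rewards in the graph are zero.
5. One edge leads from $v_m$ to $\bot$.

The junctions and ports have out-degree two, and all other states have out-degree one. Let $k=m+1+\sum_{i,x}|A_i^x|$ be the number of states of out-degree two.

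The graph is the count graph of a single episode from $s_0$. This episode follows the branches $(i,0)$, returns to $v_0$, follows the branches $(i,1)$ and terminates, going round each ring the first time it meets one of that ring's ports. By Lemma 2, the number of arrangements is $Z=\det L\le2^k$, which can be computed in polynomial time.

For $y\in\{0,1\}^m$, let $w_y$ be the path that follows the branches $(i,1-y_i)$ and then takes the rewarded edge. It collects the reward at time $\ell(y)=\sum_i\ell_i^{1-y_i}$. Let $W(y)$ be the number of arrangements that begin with $w_y$.

**Lemma 3** (Covering). *We have $\sum_yW(y)\le Z$ and*
$$\textstyle0\le Z\,V^\star(G)-\sum_yW(y)\gamma^{\ell(y)}\le Z\gamma^\Lambda. \tag{8}$$
*Moreover, $W(y)\ge1$ if and only if the sets $A_i^{y_i}$ cover $\{1,\dots,q\}$, and $W(y)=1$ if they cover each element exactly once.*

*Proof.* An arrangement that uses a ring edge before the reward has return at most $\gamma^\Lambda$. Any other arrangement follows branches until it reaches $v_m$. It must then take the rewarded edge, since terminating would leave edges unused. It therefore begins with exactly one $w_y$. This proves the first two claims.

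After $w_y$, the unused edges consist of the $q$ rings and one path to $\bot$, which returns to $v_0$ and then follows the branches $(i,y_i)$. The rings are pairwise vertex-disjoint, and ring $j$ meets this path once for every $i$ with $j\in A_i^{y_i}$.

If some ring does not meet the path, there is no completion. If all rings meet it, inserting each at one meeting point gives a completion. If each ring meets it exactly once, each must be traversed on arrival at its meeting point, so the completion is unique. ∎

**Theorem 3** (Hardness of the MVU Estimator). *Fix a rational $\gamma\in(0,1)$. Computing $V^\star$ is #P-hard. For every $\alpha\in(0,1)$, approximating it within a factor $2^{T^{1-\alpha}}$ is NP-hard. Both statements hold even for a single episode that visits each state at most twice and receives one nonzero reward.*

*Proof.* Counting the perfect matchings of a graph is #P-hard (Valiant 1979). Take a graph with vertices $1,\dots,q$ and edges $f_1,\dots,f_m$. We may assume that $q$ is even and no vertex is isolated. Set
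$$A_i^1=f_i,\qquad A_i^0=\emptyset,\qquad\ell_i^1=4,\qquad\ell_i^0=4+\lambda.$$
Here $k=3m+1$, and we choose $\lambda=O(m)$ so that $2^k\gamma^\lambda\le1/4$.

Then $\ell(y)=4m+\lambda\sum_iy_i$. A cover has $\sum_iy_i\ge q/2$, with equality exactly when it is a perfect matching. Put $\ell_*=4m+\lambda q/2$ and $\Lambda=\ell_*+\lambda$. By Lemma 3 and its proof, each perfect matching contributes exactly one arrangement with return $\gamma^{\ell_*}$, and every other arrangement has return at most $\gamma^{\ell_*+\lambda}$. Hence
$$0\le Z\gamma^{-\ell_*}V^\star-\#\{\text{perfect matchings}\}\le Z\gamma^\lambda\le\tfrac14. \tag{9}$$
The episode has length $O(m^2)$, and rounding recovers the number of matchings.

For the second statement, take a 3-CNF formula with $m$ variables and $q$ clauses. Let $A_i^x$ be the set of clauses satisfied by giving variable $i$ the value $x$, and set $\ell_i^0=\ell_i^1=|A_i^0|+|A_i^1|+2$. All the times $\ell(y)$ then have a common value $\ell_*\le2m+3q$, and $k\le m+3q+1$. The covers are the satisfying assignments. With $\eta=2^{-k}\gamma^{\ell_*}$, Lemma 3 gives
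$$V^\star\ge\eta\ \text{ if the formula is satisfiable},\qquad V^\star\le\gamma^\Lambda\ \text{ otherwise}. \tag{10}$$

Take $\Lambda=(m+q)^{\lceil2/\alpha\rceil}$. Since $T=O((m+q)\Lambda)$, we have $T^{1-\alpha}=o(\Lambda)$. The ratio of the two bounds in (10) is $2^{\Omega(\Lambda)}$. An approximation within a factor $2^{T^{1-\alpha}}$ therefore decides all sufficiently large formulas. ∎

Theorems 2 and 3 give a dichotomy. Unless every #P function can be computed in polynomial time, $\gamma=1$ is the only rational discount factor in $(0,1]$ for which the MVU estimator has a polynomial-time algorithm.

### Abundant Data

The reduction above uses very sparse data. We now show that exact computation stays hard in the regime where Corollary 1 puts $V^\star$ close to LSTD.

**Corollary 3** (Hardness with Abundant Data). *Fix a rational $\gamma\in(0,1)$ and a positive integer $C$. Computing $V^\star$ is #P-hard under Turing reductions even when every transition is observed at least $|S|^C$ times.*

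*Proof.* We use the matching instance with a larger $\Lambda$, chosen below, and let the data be $M$ copies of its episode. Let $p_M(y)$ be the probability that the first episode of a uniform arrangement begins with the transitions of $w_y$. Every reward not collected at the end of such an initial path arrives at time $\Lambda$ or later. Hence
$$\textstyle0\le V^\star-\sum_yp_M(y)\gamma^{\ell(y)}\le H\gamma^\Lambda. \tag{11}$$

To compute $p_M(y)$, replace each maximal path through states with only one transition by a single edge. This is a bijection on consistent data sets. For $M=1$, the contracted graph has $k$ states, all of out-degree two. Its Laplacian $L_0$ has determinant $Z$ and does not depend on $\Lambda$.

In the contracted graph, $w_y$ becomes a closed path from $v_0$ that leaves $k_y\le k$ distinct states once each. Let $L_y$ be its Laplacian. There are $M^{k_y}$ ways to choose its edges among the $M$ copies. After they are removed, every state still has an outgoing edge. Applying (4) before and after the removal gives, for all $M\ge1$,
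$$p_M(y)=\Big(\frac{M}{2M-1}\Big)^{k_y}\frac{\det(ML_0-L_y)}{M^kZ}.$$
It follows that
$$\textstyle Q(M)=ZM^k(2M-1)^k\sum_yp_M(y)\gamma^{\ell(y)}$$
is a polynomial in $M$ of degree at most $2k$, with $Q(1)=\sum_yW(y)\gamma^{\ell(y)}$.

If $g$ is the denominator of $\gamma$, then $g^{m(4+\lambda)}Q(M)$ is an integer. By (11), some $\Lambda=O(m^2+m\log M)$ is therefore large enough to recover $Q(M)$ from $V^\star$ by rounding. We do this for $M=m^{4C},\dots,m^{4C}+2k$. For large $m$, these instances have $|S|=O(m\Lambda)\le m^4$, so $M\ge|S|^C$. Interpolation gives $Q(1)$ and, as in (9), the number of perfect matchings is $\lfloor\gamma^{-\ell_*}Q(1)\rfloor$. ∎

### Variance Analysis

Theorem 3 concerns particular data sets, whereas variance is an average over all of them. We now show that the hardness also limits the variance that efficient estimators can attain.

A *variance scheme* is a randomised algorithm that receives $\mathcal E$, the data and $\varepsilon\in(0,1)$. For each $\mathcal E$, each list of start states and each $\varepsilon$, it must be an unbiased estimator whose excess variance is at most $\varepsilon$ for every $P$. By Corollary 2, Algorithm 2 with $K=\lceil H^4/\varepsilon\rceil$ is a variance scheme.

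We use the *randomised exponential time hypothesis* in the following form: for some $c_0>0$, no bounded-error randomised algorithm decides 3-CNF formulas with $m$ variables and $q$ clauses in time $O(2^{c_0(m+q)})$. By the sparsification lemma (Impagliazzo, Paturi, and Zane 2001), this is equivalent to the form with $m$ alone in the exponent.

**Theorem 4** (Cost of Low Variance). *Fix a rational $\gamma\in(0,1)$.*

1. *Unless $\mathrm P^{\#\mathrm P}=\mathrm{BPP}$, no variance scheme runs in expected time $\operatorname{poly}(|\mathcal E|,T,\log(1/\varepsilon))$.*
2. *Under the randomised exponential time hypothesis, there is a $c>0$ such that no variance scheme runs in expected time $\operatorname{poly}(|\mathcal E|,T)\,\varepsilon^{-c}$.*

*Proof.* Take a graph $G$ as in Lemma 3 and an episode $\tau$ with this count graph. Let $\mathcal E$ be the edges of $G$, and let $P$ be uniform on the transitions out of each state. The episode makes $2k$ binary choices, so it has probability $4^{-k}$ under $P$. By Lemma 1, the output $U$ of a variance scheme satisfies
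$$4^{-k}\,\mathbb E[(U-V^\star(G))^2\mid\tau]\le\mathbb E[(U-V^\star)^2]\le\varepsilon.$$
Run the scheme on $\tau$ with $\varepsilon=4^{-k-1}\zeta^2$. Markov's inequality gives
$$\Pr\big(|U-V^\star(G)|<\zeta\mid\tau\big)\ge3/4.$$

For the first statement, use the matching instance with $\zeta=\gamma^{\ell_*}/(4Z)$. Then $\log(1/\varepsilon)=O(m^2)$. By (9), the integer nearest to $Z\gamma^{-\ell_*}U$ is the number of perfect matchings with probability at least $3/4$.

For the second, use the 3-CNF instance with $\zeta=\eta/4$, and choose $\Lambda=O(m+q)$ so that $\gamma^\Lambda\le\eta/4$. By (10), testing whether $U>\eta/2$ decides the formula with probability at least $3/4$. Here $1/\varepsilon\le2^{c_1(m+q)}$ for a constant $c_1$ that depends only on $\gamma$, while $|\mathcal E|$ and $T$ are polynomial in $m+q$. Any $c<c_0/c_1$ would therefore contradict the hypothesis.

In both cases, stopping the scheme after twenty times its expected time bound keeps the success probability above $2/3$. ∎

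Under the hypothesis, the cost of excess variance $\varepsilon$ is thus $\varepsilon^{-\Theta(1)}$, up to a polynomial in the size of the input. Our last result shows that paying this cost can reduce the error by a polynomial factor.

**Lemma 4** (Separation). *Fix $\gamma\in(0,1)$. For every large $n$, there is an MRP with at most $n$ states such that, given $n$ episodes from $s_0$, the mean squared error is $\Omega(n^{-2})$ for MC, $\Omega(n^{-2}\log^{-2}n)$ for LSTD, and $O(n^{-3}\log n)$ for $V^\star$.*

We prove this in the supplement. By Corollary 2, Algorithm 2 attains the last rate with $K=n^3$.

## Conclusions

We determined the complexity of the optimal unbiased value estimator. It equals LSTD when returns are undiscounted, and it is #P-hard to compute for every rational discount factor in $(0,1)$. Exact unbiasedness alone is cheap, since a linear-time correction to LSTD achieves it with excess variance $O(1/n^2)$. Any smaller excess $\varepsilon$ can be reached in time linear in $1/\varepsilon$, and a polynomial dependence on $1/\varepsilon$ is necessary under the randomised exponential time hypothesis.

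## References

Besag, J., and Mondal, D. 2013. Exact goodness-of-fit tests for Markov chains. *Biometrics* 69.

Boyan, J. A. 2002. Technical update: Least-squares temporal difference learning. *Machine Learning* 49.

Bradtke, S. J., and Barto, A. G. 1996. Linear least-squares algorithms for temporal difference learning. *Machine Learning* 22.

Cheikhi, D., and Russo, D. 2023. On the statistical benefits of temporal difference learning. In *ICML*.

Ciosek, K., and Whiteson, S. 2018. Expected policy gradients. In *AAAI*.

Grünewälder, S., and Obermayer, K. 2011. The optimal unbiased value estimator and its relation to LSTD, TD and MC. *Machine Learning* 83. arXiv:0908.3458.

Impagliazzo, R.; Paturi, R.; and Zane, F. 2001. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences* 63.

Jiang, N., and Li, L. 2016. Doubly robust off-policy value evaluation for reinforcement learning. In *ICML*.

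Kandel, D.; Matias, Y.; Unger, R.; and Winkler, P. 1996. Shuffling biological sequences. *Discrete Applied Mathematics* 71.

Mannor, S.; Simester, D.; Sun, P.; and Tsitsiklis, J. N. 2007. Bias and variance approximation in value function estimates. *Management Science* 53.

Mao, X. 2021. Shortest non-separating st-path on chordal graphs. arXiv preprint.

Valiant, L. G. 1979. The complexity of computing the permanent. *Theoretical Computer Science* 8.

van Aardenne-Ehrenfest, T., and de Bruijn, N. G. 1951. Circuits and trees in oriented linear graphs. *Simon Stevin* 28.

van Seijen, H.; van Hasselt, H.; Whiteson, S.; and Wiering, M. 2009. A theoretical and empirical analysis of Expected Sarsa. In *ADPRL*.

Whittle, P. 1955. Some distribution and moment formulae for the Markov chain. *Journal of the Royal Statistical Society B* 17.

Wilson, D. B. 1996. Generating random spanning trees more quickly than the cover time. In *STOC*.

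Zaman, A. 1984. Urn models for Markov exchangeability. *Annals of Probability* 12.

## Supplement

We give the three deferred proofs and then comment on the scope of the results.

### Proofs

**Proof of Lemma 1.** Let $h(G)=\mathbb E[U\mid G]-V^\star(G)$. This function does not depend on $P$, and it is integrable with mean zero under every $P$.

Take any weights $w\in(0,1/|\mathcal E|)^{\mathcal E}$. Let $z(u)$ be the sum, over all paths from $u$ to $\bot$, of the product of their weights, where in this proof $z(\bot)=1$. The weights out of each state sum to less than one, so $0<z(u)\le1$. Since $z(u)=\sum_{e^-=u}w(e)z(e^+)$, the numbers
$$P(e)=w(e)\,z(e^+)/z(e^-)$$
are valid transition probabilities.

Along an episode, the factors $z$ telescope. A count graph $G$ thus has probability $n_G\prod_{e\in G}w(e)\big/\prod_iz(a_i)$, where $n_G\ge1$ is the number of data sets with that graph. Consequently, the power series
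$$\textstyle\sum_Gh(G)\,n_G\prod_{e\in G}w(e)$$
converges absolutely and vanishes on an open box. Distinct count graphs give distinct monomials, so $h=0$. The variance identity is then the law of total variance. ∎

**Lemma A** (Cost of a Tree). *A uniform spanning tree of a count graph, directed towards $\bot$, can be drawn with at most $2|S|T$ random walk steps in expectation.*

*Proof.* Wilson (1996) shows that, for a Markov chain that reaches a root from every state, loop-erased random walks produce a tree with probability proportional to the product of its transition probabilities. The expected number of steps is the sum over states $u$ of the expected number of visits to $u$ by the chain started at $u$ and stopped at the root.

We use the walk that takes a uniform outgoing edge of $G$. All trees then have the same probability, and the expected number of steps is $\sum_ud(u)L^{-1}(u,u)$.

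Let $x$ be column $u$ of $L^{-1}$. At every state, the out-degree is at least the in-degree, and $x(\bot)=0$. Hence $\sum_{e\in G}\big(x(e^-)^2-x(e^+)^2\big)\ge0$, and
$$x(u)=x^\top Lx=\sum_{e\in G}x(e^-)\big(x(e^-)-x(e^+)\big)\ge\frac12\sum_{e\in G}\big(x(e^-)-x(e^+)\big)^2\ge\frac{x(u)^2}{2|S|}.$$
The last step applies the Cauchy–Schwarz inequality along a simple path from $u$ to $\bot$. Thus $L^{-1}(u,u)\le2|S|$, and the claim follows from $\sum_ud(u)=T$. ∎

**Proof of Lemma 4.** Let $p=1/n$ and $J=\lfloor n/(5\ln n)\rfloor$. From $s_0$, the process moves to one of $u_1,\dots,u_J$ uniformly at random. At $u_j$, it terminates with probability $p$ and otherwise stays at $u_j$. The terminating transitions have reward one, and all others have reward zero. Then $V(s_0)=\gamma f(p)$, where
$$f(x)=\frac{x}{1-\gamma+\gamma x},\qquad Hx-H^2x^2\le f(x)\le Hx.$$

*MC.* A return equals $\gamma$ with probability $p$, so its variance is at least $\gamma^2p-H^2p^2$. The mean squared error of MC is therefore $\Omega(p/n)=\Omega(n^{-2})$.

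For the other two estimators, let $n_j$ be the number of episodes that enter $u_j$, and let $d_j=d(u_j)$. Let $B$ be the event that some $n_j$ is less than three. Each $n_j$ has mean at least $5\ln n$, so a Chernoff bound and a union bound give $\Pr(B)=O(n^{-3})$.

Given all the $n_j$, the $d_j$ are independent. When $n_j=\nu\ge3$, we have $\Pr(d_j=d)=\binom{d-1}{\nu-1}p^\nu(1-p)^{d-\nu}$, and hence
$$\mathbb E\Big[\frac{\nu-1}{d_j-1}\Big]=p,\qquad\mathbb E\Big[\frac{(\nu-1)(\nu-2)}{(d_j-1)(d_j-2)}\Big]=p^2. \tag{12}$$

*LSTD.* The estimate is $\gamma\sum_j(n_j/n)f(n_j/d_j)$, summed over the visited $u_j$. Using $1/d=1/(d-1)-1/(d(d-1))$ and (12), we obtain
$$\mathbb E[\nu/d_j]\ge p+p/\nu-2p^2,\qquad\mathbb E[(\nu/d_j)^2]\le5p^2.$$
Outside $B$, the conditional bias is therefore at least $\gamma(HpJ/n-7H^2p^2)=\Omega(1/(n\log n))$. On $B$, the absolute error is at most one. The bias is thus $\Omega(1/(n\log n))$, and its square is a lower bound on the mean squared error.

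*MVU.* For each visited $u_j$, let $X_j$ be the number of self-loops in the first episode that enters it, and put $g_j=\mathbb E[\gamma^{X_j}\mid n_j,d_j]$. The estimator $U=\gamma\sum_j(n_j/n)g_j$ lies in $[0,1]$ and has conditional mean $V(s_0)$ given the $n_j$.

Given $n_j=\nu\ge3$ and $d_j=d$, all ways of dividing the $d-\nu$ loops among the $\nu$ episodes are equally likely. Hence, for $0\le t\le d-\nu$,
$$\Pr(X_j=t\mid n_j,d_j)=\binom{d-t-2}{\nu-2}\Big/\binom{d-1}{\nu-1}\le\frac{\nu-1}{d-1}.$$
It follows that $g_j\le H(\nu-1)/(d_j-1)$, and (12) gives $\mathbb E[g_j^2\mid n_j]\le2H^2p^2$. By conditional independence,
$$\mathbb V[U]\le2H^2p^2\,\mathbb E\Big[\sum_j(n_j/n)^2\Big]+\Pr(B)\le2H^2p^2\Big(\frac1J+\frac1n\Big)+\Pr(B)=O(n^{-3}\log n).$$
Lemma 1 gives $\mathbb V[V^\star]\le\mathbb V[U]$. ∎

### Remarks on the scope of the results

We estimate the values of start states. Grünewälder and Obermayer (2011) also consider other states, where unbiasedness is conditional on the state being visited. Our lower bounds apply to that more general problem, but Theorem 2 makes no claim about such states.

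Theorem 4 does not determine the best exponent of $1/\varepsilon$. In addition, the guarantee of Corollary 2 is additive. It gives a variance ratio arbitrarily close to one in polynomial time whenever the minimum variance is at least inverse polynomial. We do not know whether a bounded ratio can be achieved efficiently when the minimum variance is exponentially small.
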